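\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\K}{\mathcal{K}}
\newcommand{\EEE}{\mathcal{E}}
\newcommand{\XXX}{\mathcal{X}}
\newcommand{\III}{\mathbb{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Insuring evidence when stakes must be announced in advance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When Sceptic tests Forecaster by gambling, a Rival Sceptic who follows him with part of his own capital can lock in a function of Sceptic's record capital. We ask what can be locked in if the fraction staked must be announced $d$ rounds ahead. We describe all attainable functions, exactly for $d=1$ and to within a constant factor for every $d$. For a class that includes the power and logarithmic families we give an exact integral test, by which each round of notice costs one more logarithm. The main tool is a change of variables that turns the delayed game into trading without delay.
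\end{abstract}

\section{Introduction}

In the game-theoretic approach to testing \cite{SV}, Sceptic starts with capital $\K_0=1$, bets against Forecaster without risking debt, and presents his capital $\K_n$ as evidence that the forecasts are wrong. The record $\K^*_n:=\max_{i\le n}\K_i$ overstates that evidence. Dawid, de Rooij, Shafer, Shen, Vereshchagin, and Vovk \cite{D1} determined how much of the record can be kept. For an increasing $F\ge0$, a second player, Rival Sceptic, can make his capital satisfy
\begin{equation}\label{eq:goal}
  \K'_n\ge F(\K^*_n),\qquad n=0,1,\dots,
\end{equation}
if and only if $\int_1^\infty F(y)y^{-2}\dd y\le1$. He follows Sceptic with part of his capital and takes money out of play as new records are set.

This strategy needs an immediate response, since a record can be gone one round later. But the outcomes may reach Rival Sceptic late, or a change in his testing plan may have to be registered before it takes effect. Suppose, then, that the fraction of his capital that follows Sceptic must be fixed $d$ rounds earlier than in \cite{D1}. Which guarantees \eqref{eq:goal} survive?

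Theorem~\ref{thm:main} describes all of them. The description is exact for $d=1$. For $d\ge2$ it is exact up to a factor of $3^d$, and for unbounded $F$ that factor is needed only on a bounded range of $y$. Even one round of notice is expensive. Without notice, Rival Sceptic can arrange to collect $u$ if Sceptic ever reaches $u$. With one round of notice the most he can collect is
\begin{equation}\label{eq:threshold}
  v(u):=\frac{u}{\inf_{t>0}\,(1+t)\ln(1+u/t)},
\end{equation}
which is asymptotic to $u/\ln u$ and is about $13.4$ for $u=100$.

When $\ln F(y)$ is a convex function of $\ln y$, Theorem~\ref{thm:insurance} gives an exact answer for every $d$: the guarantee \eqref{eq:goal} is attainable if and only if
\[
  \int_1^\infty \frac{F(z^{d+1})^{1/(d+1)}}{z^2}\dd z\le1 .
\]
In particular, the growth rate $y/\ln^p y$ is attainable if and only if $p>d+1$. For general $F$ this condition is necessary, but it is not sufficient even up to a constant factor.

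The measure-theoretic counterpart of \cite{D1} is \cite{SSVV}. Later work treats guarantees that also involve the current capital \cite{D2} or an upcrossing \cite{KV}, and applies such functions $F$ to changes of filtration \cite{CR} and to multiple testing \cite{TGH}. The strategies in this line of work react at once, and we have not seen the question of notice raised. Hedging with delayed information is studied in \cite{DZ}, where the delayed decision is a number of shares. We will see that no insurance is possible under that convention.

The closest earlier idea comes from prediction with delayed feedback. Weinberger and Ordentlich \cite{WO} run $d+1$ separate copies of a strategy in turn, and obtain lower bounds by repeating each outcome $d+1$ times; see also \cite{ABDK}. Both devices are used in Theorem~\ref{thm:insurance}. They do not give Theorem~\ref{thm:main} or \eqref{eq:threshold}. For these we show that the delayed game is exactly a game of trading without delay, at a price that depends on Rival Sceptic's own earlier announcements. In that game he sells gradually as the price rises, as in \cite{EFKT} and \cite{D1}.

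Throughout, $d\ge1$ is an integer and $D:=d+1$. ``Increasing'' and ``decreasing'' are meant in the weak sense, and ``positive'' in the strict sense. Derivatives of convex functions are right derivatives, and $\III_{\{E\}}$ is the indicator of $E$.

\section{Removing the delay}

We write Sceptic's bets per unit of his capital.

\medskip
\noindent\textbf{Protocol 1} (Competitive scepticism with notice $d$)
\begin{quote}
$\K_0:=1$ and $\K'_0:=1$\\
Rival Sceptic announces $\pi_1,\dots,\pi_D\in[0,1]$\\
\textbf{for} $n=1,2,\dots$\\
\hspace*{1em} Forecaster announces a forecast $\EEE_n$\\
\hspace*{1em} Sceptic announces $g_n:\XXX\to(0,\infty)$ with $\EEE_n(g_n)\le1$\\
\hspace*{1em} Reality announces $x_n\in\XXX$, and $r_n:=g_n(x_n)$\\
\hspace*{1em} $\K_n:=\K_{n-1}r_n$ and $\K'_n:=\K'_{n-1}(1-\pi_n+\pi_nr_n)$\\
\hspace*{1em} Rival Sceptic announces $\pi_{n+D}\in[0,1]$
\end{quote}

Here $\XXX$ has at least two elements, and the forecasts are expectation functionals or, more generally, the outer probability contents of \cite{D1}. The gamble $\K'_{n-1}(1-\pi_n+\pi_ng_n)$ is a legal move in the protocol of \cite{D1}, so $\K'_n$ is valid evidence. The strategies of that paper correspond to $d=0$.

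We call the other three players the \emph{opponents}. Together they can give $r_n$ any positive value $r$. For $r\le1$ they take $g_n\equiv r$. For $r>1$ they give probability $1/(2r)$ to an outcome where $g_n=r$, and put $g_n=1/2$ elsewhere. We fix such a choice for each $r$, and identify a play with the sequence $r_1,r_2,\dots$.

An increasing $F:[1,\infty)\to[0,\infty)$ is a \emph{$d$-calibrator} if Rival Sceptic can guarantee \eqref{eq:goal} in Protocol~1. Every increasing $F\le1$ is one, since he need not bet.

It matters that notice is given of a fraction. Suppose it were given of the number $h_n\ge0$ of units held, so that $\K'_n-\K'_{n-1}=h_n(\K_n-\K_{n-1})$. While Sceptic's capital stays at $1$, solvency forces $h_n\le1$. So for any $\epsilon>0$ there is a round $n$ with $h_n-h_{n+1}<\epsilon$, and both numbers are announced before it. A rise to $y$ followed by a collapse leaves Rival Sceptic with less than $1+\epsilon y$. Only $F\le1$ would be attainable.

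Our change of variables is
\[
  \alpha_n:=\K'_n\prod_{j=1}^{D}(1-\pi_{n+j}),\quad
  \beta_n:=\frac{\K'_n}{\K_n}\prod_{j=1}^{D}\pi_{n+j},\quad
  \theta_n:=\K_n\prod_{j=1}^{d}\frac{1-\pi_{n+j}}{\pi_{n+j}}.
\]
We have $\alpha_n\le\K'_n$, and by taking $r_{n+1},\dots,r_{n+D}$ small the opponents can bring $\K'_{n+D}$ arbitrarily close to $\alpha_n$. A strategy therefore guarantees \eqref{eq:goal} if and only if it guarantees
\begin{equation}\label{eq:cash}
  \alpha_n\ge F(\K^*_n),\qquad n=0,1,\dots.
\end{equation}

\begin{lemma}\label{lem:shadow}
Let $n\ge1$ and $\pi_{n+1},\dots,\pi_{n+d}\in(0,1)$. By their choice of $r_n$ the opponents can give $\theta_n$ any positive value. With $w_n:=\K'_n\prod_{j=1}^d(1-\pi_{n+j})$,
\[
  \alpha_{n-1}+\theta_n\beta_{n-1}=w_n,\qquad
  \alpha_n=(1-\pi_{n+D})w_n,\qquad
  \theta_n\beta_n=\pi_{n+D}w_n.
\]
\end{lemma}

\begin{proof}
The fractions $\pi_{n+1},\dots,\pi_{n+d}$ are announced before round $n$, so $\theta_n$ is a known positive multiple of $r_n$. Put $R:=\prod_{j=1}^d(1-\pi_{n+j})$. Then $\alpha_{n-1}=\K'_{n-1}(1-\pi_n)R$ and $\theta_n\beta_{n-1}=\K'_{n-1}\pi_nr_nR$, and their sum is $\K'_nR$. The other two identities follow directly from the definitions.
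\end{proof}

Thus $(\alpha_n,\beta_n)$ behaves as a portfolio of $\alpha_n$ in cash and $\beta_n$ shares. The opponents name a price $\theta_n$. Rival Sceptic sees it and, by choosing $\pi_{n+D}$, moves at once to any nonnegative portfolio of the same value. The delay remains only in the relation between the price and Sceptic's capital. Writing $o_i:=\pi_{i+D}/(1-\pi_{i+D})$, we have
\begin{equation}\label{eq:K}
  \K_n=\theta_n\,o_{n-1}\cdots o_{n-d},
  \qquad
  o_i=\frac{\theta_i\beta_i}{\alpha_i}\quad(i\ge1),
\end{equation}
provided the fractions involved lie in $(0,1)$. Holding the portfolio constant amounts to updating the odds by Bayes's rule separately in each residue class of rounds modulo $D$, which is the construction of \cite{WO}.

\section{Calibrating with notice}

Rival Sceptic will keep his portfolio on the graph of a function. A \emph{schedule} is a continuous, convex, strictly decreasing $\phi:[a_0,a_1)\to(0,\infty)$, where $0<a_0<1<a_1\le\infty$, such that
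\begin{equation}\label{eq:norm}
  a_0^{1/D}+\phi(a_0)^{1/D}\le1.
\end{equation}
For $a<b$ in its domain put
\[
  \sigma(a,b):=\frac{b-a}{\phi(a)-\phi(b)},\qquad
  \sigma(a,a):=-\frac1{\phi'(a)},\qquad
  \omega(a):=\sigma(a,a)\frac{\phi(a)}{a}.
\]
Here $\sigma(a,b)$ is the price at which selling along the graph raises the cash from $a$ to $b$. By convexity it is increasing in both arguments. The number $\omega(a)$ is the largest odds that can occur at cash $a$ before the schedule calls for a sale. Define
\[
  Y_\phi(b):=\sup_{a_0\le a<b}\omega(a)^d\,\sigma(a,b),
  \qquad
  F_\phi(y):=\sup\{b\in[a_0,a_1):Y_\phi(b)\le y\},
\]
with $Y_\phi(a_0):=0$. In view of \eqref{eq:K}, the terms of $Y_\phi(b)$ describe opponents who hold the price still for $d$ rounds and then raise it in one jump.

The function $Y_\phi$ is finite and increasing. The function $F_\phi$ is increasing, finite by Lemma~\ref{lem:growth} below, and unbounded exactly when $a_1=\infty$. Set
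\[
  \kappa:=1\ \text{ if }d=1,\qquad \kappa:=3^d\ \text{ if }d\ge2.
\]

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item If $F$ is a $d$-calibrator, then either $F\le1$ or $F\le F_\phi$ for some schedule $\phi$.
\item For every schedule $\phi$, the function $F_\phi/\kappa$ is a $d$-calibrator. In particular, for $d=1$ the condition in part~1 is necessary and sufficient.
\item If $F_\phi$ is unbounded, then some $d$-calibrator equals $F_\phi(y)$ for all sufficiently large $y$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 2.} We first construct a strategy that guarantees
\begin{equation}\label{eq:guarantee}
  \K'_n\ge F_\phi(\K^*_n/\kappa).
\end{equation}
Let $N(a):=a^{1/D}+\phi(a)^{1/D}$, and let $a^*$ be the largest $a$ with $N(a)\le1$. It exists by \eqref{eq:norm} and because $N(a)>1$ for $a\ge1$, and $N(a^*)=1$. Rival Sceptic starts with $\pi_1=\dots=\pi_D:=\phi(a^*)^{1/D}$. This gives
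\[
  (\alpha_0,\beta_0)=(a^*,\phi(a^*)),\qquad
  \theta_0=(a^*/\phi(a^*))^{d/D}.
\]
For $i<0$ put $(\alpha_i,\beta_i,\theta_i):=(\alpha_0,\beta_0,\theta_0)$. The formula for $o_i$ in \eqref{eq:K} then also holds for $-d\le i\le0$.

At time $n\ge1$, with $\beta_{n-1}=\phi(\alpha_{n-1})$, he computes
\[
  s:=\sup\{b\in[\alpha_{n-1},a_1):b+\theta_n\phi(b)\le w_n\}.
\]
If $s=a_1$, he announces $0$ from then on. His capital never again falls below $w_n\ge a_1$, so \eqref{eq:guarantee} holds from time $n$ onwards. If $s<a_1$, continuity gives $s+\theta_n\phi(s)=w_n$. He announces $\pi_{n+D}:=1-s/w_n\in(0,1)$, and Lemma~\ref{lem:shadow} gives $(\alpha_n,\beta_n)=(s,\phi(s))$.

Consider a time $n\ge0$ by which the first case has not occurred. For all $i\le n$,
\begin{equation}\label{eq:price}
  \theta_i<\sigma(\alpha_{i-1},b)\qquad\text{whenever }\alpha_i<b<a_1.
\end{equation}
For $i\ge1$ this restates $b+\theta_i\phi(b)>w_i$. For $i\le0$ it follows from the concavity of the $D$th root:
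\[
  0<D\bigl(N(b)-N(a^*)\bigr)
  \le\frac{b-a^*}{(a^*)^{d/D}}-\frac{\phi(a^*)-\phi(b)}{\phi(a^*)^{d/D}}.
\]
Letting $b\downarrow\alpha_i$ in \eqref{eq:price} gives $\theta_i\le\sigma(\alpha_{i-1},\alpha_i)$. By \eqref{eq:K} and Lemma~\ref{lem:chain} below, every $b\in(\alpha_n,a_1)$ therefore satisfies
\[
  \K_n<\sigma(\alpha_{n-1},b)\prod_{i=n-d}^{n-1}
  \sigma(\alpha_{i-1},\alpha_i)\frac{\phi(\alpha_i)}{\alpha_i}
  \le\kappa Y_\phi(b).
\]
Hence $F_\phi(\K_n/\kappa)\le\alpha_n$. Since $\alpha_n$ increases with $n$ and $\alpha_n\le\K'_n$, we obtain \eqref{eq:guarantee}.

If $a_1\le\kappa$, then $F_\phi/\kappa\le1$ and part~2 is trivial. Otherwise $\tilde\phi(a):=\phi(\kappa a)$ is a schedule with $Y_{\tilde\phi}(b)=Y_\phi(\kappa b)/\kappa$. Then $F_{\tilde\phi}(y/\kappa)=F_\phi(y)/\kappa$, and part~2 is \eqref{eq:guarantee} for $\tilde\phi$.

\medskip
\emph{Part 1.} Suppose $\sup F>1$, and fix a strategy that guarantees \eqref{eq:goal}. We will read off a schedule from the portfolios that it uses.

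First consider extreme fractions. If $\pi_j=1$ for some $j\ge2$, this is known before round $j-1$. The opponents can take $r_{j-1}$ so large that $F(\K^*_{j-1})>1$, and then $r_j$ so small that $\K'_j<1$. If $\pi_j=0$ for some $j\le D$, they can take $r_1=\dots=r_{j-1}=1$ and $r_j$ large. So neither case occurs, and in particular $0<\beta_0<1$.

Call a play of length $n\ge0$ \emph{regular} if $\pi_1,\dots,\pi_{n+d}>0$. Lemma~\ref{lem:shadow} applies at times $1,\dots,n$ of such a play. If also $\beta_n>0$, every extension by one round is regular.

Let $S$ be the set of final portfolios $(\alpha_n,\beta_n)$ of regular plays, and let $C$ be the closed convex hull of $S+[0,\infty)^2$. Then $C$ is the epigraph of a decreasing convex function $\phi:[0,\infty)\to[0,\infty]$, which is continuous on the interval where it is finite. For every $\theta>0$,
\begin{equation}\label{eq:support}
  \inf_{(\alpha,\beta)\in S}(\alpha+\theta\beta)=\min_{a\ge0}\,(a+\theta\phi(a)).
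\end{equation}
The inequality of arithmetic and geometric means gives $\alpha_0^{1/D}+\beta_0^{1/D}\le1$. So $a_0:=(1-\beta_0^{1/D})^D$ lies in $(0,1)$, is at least $\alpha_0$, and satisfies \eqref{eq:norm}. Let $a_1$ be the least point at which $\phi$ attains its minimum, or $\infty$ if there is none.

We claim that $\sup F\le a_1$. Suppose $a_1<b<\infty$. By \eqref{eq:support}, for each $\theta>0$ some regular play, of length $m$ say, has
\begin{equation}\label{eq:flat}
  \alpha_m+\theta\beta_m<b+\theta\phi(a_1).
\end{equation}
There are two cases.
\begin{enumerate}
\item Suppose $\phi(a_1)>0$. Then all plays are regular, and always $\beta_i\ge\phi(a_1)$. Let the opponents hold the price at $\theta$ for the next $D$ rounds. Inequality \eqref{eq:flat} persists, so the cash stays below $b$. By \eqref{eq:K}, $\K_{m+D}\ge\theta(\theta\phi(a_1)/b)^d$. As $\theta$ is arbitrary, \eqref{eq:cash} gives $\sup F\le b$.
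\item Suppose $\phi(a_1)=0$. Then $\alpha_m<b$ and $\beta_m<b/\theta$, so $m\ge1$ for large $\theta$. If $\beta_m=0$, then $\pi_{m+D}=0$, and taking $r_{m+1},\dots,r_{m+d}$ small and $r_{m+D}$ arbitrarily large gives $\sup F\le b$. If $\beta_m>0$, take $r_{m+j}:=t(1-\pi_{m+j})/\pi_{m+j}$ for $j=1,\dots,D$, with $t>0$. Then
\[
  \K'_{m+D}=(1+t)^D\alpha_m,\qquad \K_{m+D}=t^D\alpha_m/\beta_m.
\]
Choosing $t$ so that $\K_{m+D}=y$ gives $F(y)^{1/D}\le b^{1/D}+(by/\theta)^{1/D}$. Letting $\theta\to\infty$, we again get $\sup F\le b$.
\end{enumerate}
The claim follows. In particular $a_1>1$, so the restriction of $\phi$ to $[a_0,a_1)$ is a schedule. To prove $F\le F_\phi$, it now suffices to fix $y\ge1$ and $b\in(a_0,a_1)$ with $Y_\phi(b)>y$, and to show that $F(y)<b$.

For $s<b$ with $\phi(s)<\infty$ put
\[
  J(\theta,s):=\left(\frac{\theta\phi(s)}{s}\right)^d\sigma(s,b),
\]
where $\sigma$ is given by the same formula as before and $J(\theta,0):=\infty$. We first find a pair $(\theta,s)$ such that
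\begin{equation}\label{eq:exposed}
  J(\theta,s)>y\quad\text{and $s$ is the only minimizer of }a\mapsto a+\theta\phi(a).
\end{equation}
Choose $\bar a\in[a_0,b)$ with $\omega(\bar a)^d\sigma(\bar a,b)>y$, and put $\bar\theta:=\sigma(\bar a,\bar a)>0$. Then $J(\bar\theta,\bar a)>y$. The function $a+\bar\theta\phi(a)$ attains its minimum $w$ on an interval $[s_-,s_+]$ containing $\bar a$.

Some endpoint $s<b$ of this interval has $J(\bar\theta,s)>y$. This is clear if $s_-=0$. If $s_+\ge b$, then $\sigma(\cdot,b)$ is constant on $[s_-,b)$, and $s_-$ will do. In the remaining case use the variable $x:=\bar\theta\phi(s)/s$, which is monotone on $[s_-,s_+]$. There $\bar\theta\phi(s)=w/(1+1/x)$. With $p:=\bar\theta\phi(b)<\bar\theta\phi(s)$,
\begin{align*}
  J(\bar\theta,s)
  &=\bar\theta x^d\left(1+\frac{b+p-w}{\bar\theta\phi(s)-p}\right)\\
  &=\bar\theta x^d\left(1+(b+p-w)\sum_{k\ge0}\frac{p^k(1+1/x)^{k+1}}{w^{k+1}}\right).
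\end{align*}
Since $b+p\ge w$, this is a sum of powers of $x$ with nonnegative coefficients. It is therefore convex in $\ln x$, and is largest at an endpoint.

The minimizers of $a+\theta\phi(a)$ tend to $s_-$ as $\theta\uparrow\bar\theta$ and to $s_+$ as $\theta\downarrow\bar\theta$. The minimizer is unique for all but countably many $\theta$. By the continuity of $J$, we obtain \eqref{eq:exposed}.

Now choose $\tau\in(0,\sigma(s,b))$ with $\tau(\theta\phi(s)/s)^d>y$. The compact sets
\[
  C_\delta:=\{(\alpha,\beta)\in C:\alpha+\theta\beta\le s+\theta\phi(s)+\delta\}
\]
shrink to the point $(s,\phi(s))$ as $\delta\downarrow0$. Since $\phi(s)>0$, we have $\beta>0$ on $C_\delta$ for small $\delta$. By \eqref{eq:support}, some regular play ends in $C_\delta$, at time $m$ say. Let the opponents continue it with
\[
  \theta_{m+1}=\dots=\theta_{m+d}=\theta,\qquad \theta_n=\tau,\quad\text{where }n:=m+D.
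\]
By Lemma~\ref{lem:shadow} and induction, the play stays regular and the portfolios at times $m+1,\dots,m+d$ lie in $C_\delta$. For small $\delta$, \eqref{eq:K} gives $\K_n>y$. Also $s+\tau\phi(s)<b+\tau\phi(b)$, because $\tau<\sigma(s,b)$. So for small $\delta$,
\[
  \alpha_n+\tau\phi(\alpha_n)\le\alpha_n+\tau\beta_n
  =\alpha_{n-1}+\tau\beta_{n-1}<b+\tau\phi(b).
\]
The convex function $a+\tau\phi(a)$ is larger at $b$ than at $s<b$, so it is increasing on $[b,\infty)$. Hence $\alpha_n<b$, and \eqref{eq:cash} gives $F(y)<b$.

\medskip
\emph{Part 3.} Here $a_1=\infty$. Put $\psi:=\kappa(\phi-\phi(\infty))$. For large $s$ the tangent to $\psi$ at $s$ has height $\psi(s)-s\psi'(s)\le2\psi(s/2)$ at the origin. Fix $s>2$ for which this height is at most $2^{-D}$. Let $\chi$ equal the tangent on $[2^{-D},s]$ and $\psi$ on $[s,\infty)$. Then $\chi$ is a schedule.

In the supremum defining $Y_\chi(b)$, the terms with $a\ge s$ are at most $Y_\phi(b)/\kappa$. Those with $a<s$ are at most a constant times $b/(\psi(s)-\psi(b))$, which is $O(b)$ as $b\to\infty$. By Lemma~\ref{lem:growth} below, $Y_\phi(b)/b\to\infty$. Thus $\kappa Y_\chi(b)\le Y_\phi(b)$ for large $b$, and so $F_\chi(y/\kappa)\ge F_\phi(y)$ for large $y$. By \eqref{eq:guarantee}, the minimum of these two functions is the required $d$-calibrator.
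\end{proof}

It remains to prove two facts about schedules. The first says that raising the price in several jumps gains the opponents at most a factor of $\kappa$ over a single jump.

\begin{lemma}\label{lem:chain}
If $\phi$ is a schedule and $a_0\le s_0\le\dots\le s_d<s_D=b<a_1$, then
\[
  \prod_{i=1}^D\sigma(s_{i-1},s_i)\prod_{i=1}^d\frac{\phi(s_i)}{s_i}\le\kappa Y_\phi(b).
\]
\end{lemma}

\begin{proof}
For $d=1$ this follows from $\sigma(s_0,s_1)\le\sigma(s_1,s_1)$. Let $d\ge2$, and put
\[
  B:=\phi^{1/D},\quad q(a):=-aB'(a),\quad
  \mu:=\inf_{[s_0,b)}q>0,\quad T:=B(s_0)-B(b).
\]
For $a\in[s_0,b)$ with $q(a)<\infty$ we have
\[
  \omega(a)=\frac{B(a)}{Dq(a)},\quad
  \sigma(a,b)\ge\sigma(a,a)=\frac{a}{DB(a)^dq(a)},\quad
  \sigma(a,b)\ge\frac{b-a}{DB(a)^dT}.
\]
Adding numerators and denominators in the last two bounds gives $\sigma(a,b)\ge b/\bigl(DB(a)^d(q(a)+T)\bigr)$. Multiply by $\omega(a)^d$ and let $q(a)\to\mu$ to get
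\begin{equation}\label{eq:Ylower}
  Y_\phi(b)\ge\frac{b}{D^D\mu^d(\mu+T)}.
\end{equation}

Write $B_i:=B(s_i)$, $T_i:=B_{i-1}-B_i$, and $H_i:=\sum_{k=0}^dB_{i-1}^kB_i^{d-k}$, so that $\phi(s_{i-1})-\phi(s_i)=T_iH_i$. If $t:=\ln(s_i/s_{i-1})$ is positive, then $T_i\ge\mu t$. Since $1/(1-e^{-t})\ge1/t+1/2$,
\[
  \sigma(s_{i-1},s_i)=\frac{s_i(1-e^{-t})}{T_iH_i}\le\frac{s_i}{H_i(\mu+T_i/2)}.
\]
The final bound also holds when $s_{i-1}=s_i$, by the formula for $\sigma(a,a)$.

Keeping only the terms with $k\ge i-1$ gives $H_i\ge(D-i+1)B_{i-1}^{i-1}B_i^{D-i}$. Hence $\prod_{i=1}^DH_i\ge D!\prod_{i=1}^d\phi(s_i)$. Also $\prod_{i=1}^D(\mu+T_i/2)\ge\mu^d(\mu+T/2)$. By \eqref{eq:Ylower}, the product in the lemma is at most
\[
  \frac{b}{D!\,\mu^d(\mu+T/2)}\le\frac{2D^D}{D!}\,Y_\phi(b).
\]
The factor $2D^D/D!$ equals $9$ for $d=2$, and is multiplied by $(1+1/D)^D<3$ when $d$ increases by one.
\end{proof}

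\begin{lemma}\label{lem:growth}
If $\phi$ is a schedule and $a_0<b<a_1$, then
\[
  \int_{a_0}^b\frac{(b-a)^{1/d}}{a}\dd a\le d\,\bigl(Y_\phi(b)\phi(a_0)\bigr)^{1/d}.
\]
In particular, $Y_\phi(b)\ge b\,((\ln b-1)/d)^d$ if $b>e$.
\end{lemma}

\begin{proof}
For $a_0<a<b$ we have $\omega(a)^d(b-a)/\phi(a)\le Y_\phi(b)$, that is,
\[
  \frac{(b-a)^{1/d}}{a}\le-Y_\phi(b)^{1/d}\,\phi(a)^{1/d-1}\phi'(a).
\]
Integration gives the first statement. For the second, use $a_0<1$, $\phi(a_0)<1$, and $(b-a)^{1/d}\ge b^{1/d}(1-a/b)$.
\end{proof}

We can now find the cost of notice for the simplest goal, that of collecting a fixed sum once Sceptic reaches a fixed level.

\begin{corollary}\label{cor:threshold}
Let $u\ge1$ and $v\ge0$. The function $v\III_{\{y\ge u\}}$ is a $1$-calibrator if and only if $v\le v(u)$, where $v(u)$ is given by \eqref{eq:threshold}.
\end{corollary}

\begin{proof}
Letting $t\to\infty$ in \eqref{eq:threshold} shows that $v(u)\ge1$, so we may assume $v>1$. Put $\phi_v(a):=(v\ln(v/a)-v+a)/u$ for $0<a\le v$. We show that the function is a $1$-calibrator if and only if
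\begin{equation}\label{eq:min}
  \min_{0<a\le v}\left(\sqrt a+\sqrt{\phi_v(a)}\right)^2\le1.
\end{equation}

If it is one, Theorem~\ref{thm:main} gives a schedule with $a_1\ge v$ and $Y_\phi(b)\le u$ for all $b\in[a_0,v)$. Letting $b\uparrow v$ in Lemma~\ref{lem:growth} gives $\phi_v(a_0)\le\phi(a_0)$, and \eqref{eq:min} follows from \eqref{eq:norm}.

Conversely, suppose \eqref{eq:min} holds, with the minimum attained at $a_0$. Then $\phi_v$ is a schedule on $[a_0,v)$. It has $\omega(a)=u\phi_v(a)/(v-a)$ and $\sigma(a,b)\le(v-a)/\phi_v(a)$. So $Y_{\phi_v}\le u$ and $F_{\phi_v}(u)=v$, and Theorem~\ref{thm:main} applies.

Finally, $(\sqrt a+\sqrt\beta)^2=\inf_{t>0}(1+1/t)(a+t\beta)$. The minimum of $a+t\phi_v(a)$ is $(vt/u)\ln(1+u/t)$, attained at $a=vt/(t+u)$. The left-hand side of \eqref{eq:min} therefore equals $v/v(u)$.
\end{proof}

The inequality $\ln(1+x)\ge2x/(2+x)$ shows that $v(u)=1$ for $u\le2$. With one round of notice, a doubling of Sceptic's capital cannot be turned into any guaranteed profit.

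For general $d$, Theorem~\ref{thm:main} and Lemma~\ref{lem:growth} show that every $d$-calibrator satisfies
\begin{equation}\label{eq:pointwise}
  F(u)\le(1+o(1))\,u\,(d/\ln u)^d\qquad(u\to\infty),
\end{equation}
uniformly in $F$. This order is attained at any one level $u>e^d$. Rival Sceptic announces $\pi:=1-d/\ln u$ until he sees $\K_n\ge u$, and $0$ from then on. Since $1-\pi+\pi r\ge r^\pi$, he keeps at least $u^\pi(1-\pi)^d=u\,(d/(e\ln u))^d$.

\section{Insuring with notice}

As in Section~3 of \cite{D1}, Rival Sceptic may also wish to keep a fraction of Sceptic's current capital. For well-behaved $F$, a single integral decides what he can achieve.

\begin{theorem}\label{thm:insurance}
Let $c\ge0$, let $F:[1,\infty)\to[0,\infty)$ be increasing, and put
\[
  I(F):=\int_1^\infty\frac{F(z^D)^{1/D}}{z^2}\dd z.
\]
Consider the guarantee
\begin{equation}\label{eq:insurance}
  \K'_n\ge c\K_n+F(\K^*_n),\qquad n=0,1,\dots.
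\end{equation}
\begin{enumerate}
\item If \eqref{eq:insurance} is attainable in Protocol~1, then $I(F)\le1-c^{1/D}$.
\item This condition is also sufficient if $F$ is positive and $\ln F(y)$ is convex in $\ln y$.
\item If $F(y)/y$ is decreasing, then $(1+e)I(F)\le1-c^{1/D}$ is sufficient.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $G(z):=F(z^D)^{1/D}$.

For part~2, we first recall the strategy of \cite{D1} for the game without notice. Let $Q$ be the measure on $[1,\infty)$ with $Q([1,z])=G(z)$, and put $P(\mathrm du):=Q(\mathrm du)/u$. By Fubini's theorem $P$ has mass $I(F)$. Add an atom of mass $1-I(F)\ge c^{1/D}$ at $\infty$. The process
\[
  L_n:=G(\K^*_n)+P((\K^*_n,\infty])\K_n
\]
has $L_0=1$ and $L_n\le G(\K^*_{n-1})+P((\K^*_{n-1},\infty])\K_n$. Staking the fraction $P((\K^*_{n-1},\infty])\K_{n-1}/L_{n-1}$ in round $n$ therefore gives capital at least $L_n\ge c^{1/D}\K_n+G(\K^*_n)$.

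Run this strategy separately on each residue class of rounds modulo $D$. The fraction for round $n+D$ is then determined at time $n$, as Protocol~1 requires. Let $\K_{n,j}$ be the product of the $r_i$ with $i\le n$ in class $j$, and let $\K^*_{n,j}$ be its running maximum. Then $\prod_j\K_{n,j}=\K_n$ and $\prod_j\K^*_{n,j}\ge\K^*_n$. By Jensen's inequality for $x\mapsto\ln G(e^x)$,
\[
  \K'_n\ge\prod_{j=1}^D\bigl(c^{1/D}\K_{n,j}+G(\K^*_{n,j})\bigr)
  \ge c\K_n+\prod_{j=1}^DG(\K^*_{n,j})
  \ge c\K_n+F(\K^*_n).
\]

For part~3 we may assume $F\not\equiv0$. The function $g(x):=e^{-x}G(e^x)$ is continuous and decreasing on $[0,\infty)$, with integral $I(F)$. So $g(x)=\nu([x,\infty))$ for a measure $\nu$ on $[0,\infty)$. Put
\[
  \tilde g(x):=\int e^{(t-x)/(1+t)}\,\nu(\mathrm dt).
\]
Then $\tilde g\ge g$, the function $\ln\tilde g$ is convex, and $e^x\tilde g(x)$ is increasing. Using $e^s\le1-s+es$ on $[0,1]$ and $G(1)\le I(F)$, we get
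\[
  \int_0^\infty\tilde g(x)\dd x\le\int(1+et)\,\nu(\mathrm dt)=G(1)+eI(F)\le(1+e)I(F).
\]
Now apply part~2 to the majorant $y\,\tilde g(D^{-1}\ln y)^D$ of $F(y)$.

For part~1, fix $\rho>1$ and consider the play in which every $r_n$ equals $\rho$. Let $U_k:=(\K'_{kD})^{1/D}$, and let $p_k$ be the average of $\pi_{kD+1},\dots,\pi_{kD+D}$. By \eqref{eq:cash} and the inequality of arithmetic and geometric means,
\[
  G(\rho^k)\le\alpha_{kD}^{1/D}\le U_k(1-p_k),\qquad
  U_{k+1}\le U_k(1-p_k+p_k\rho).
\]
Hence $U_{k+1}\le\rho U_k-(\rho-1)G(\rho^k)$. Divide by $\rho^{k+1}$ and sum over $k$. Since $U_0=1$ and $U_k\ge c^{1/D}\rho^k$,
\[
  \sum_{k\ge0}G(\rho^k)\bigl(\rho^{-k}-\rho^{-k-1}\bigr)\le1-c^{1/D}.
\]
The sum is the integral against $z^{-2}\dd z$ of a step function that tends to $G$ almost everywhere as $\rho\downarrow1$. Fatou's lemma completes the proof.
\end{proof}

For example, for $c\in[0,1]$ and $\gamma\in(0,1)$, Rival Sceptic can guarantee
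\[
  \K'_n\ge c\K_n+\bigl(1-c^{1/D}\bigr)^D\gamma^D(\K^*_n)^{1-\gamma},
\]
and the second coefficient cannot be increased. The functions
\[
  \gamma^Dy^{1-\gamma}
  \qquad\text{and}\qquad
  (p-D)^Dp^{\,p-D}\frac{y}{(p+\ln y)^p}\quad(p>D)
\]
are continuous $d$-calibrators with $I(F)=1$, so neither is dominated by any other $d$-calibrator. For $p\le D$ the integral diverges, and the growth rate $y/\ln^py$ is out of reach.

The method of \cite{D1} stops Sceptic's capital at a threshold and then averages over thresholds. Both steps fail under notice. Corollary~\ref{cor:threshold} measures the loss in the first. As for the second, the average of the $d$-calibrators $\gamma^Dy^{1-\gamma}$ for two different values of $\gamma$ has $I(F)>1$, by the strict concavity of the $D$th root. The set of $d$-calibrators is therefore not convex.

Some condition on the shape of $F$ is needed in parts~2 and~3. With $u_k:=\exp(2^k)$, the function
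\[
  F(y):=\sum_{k\ge1}k^{-2D}u_k\III_{\{y\ge u_k\}}
\]
has $I(F)\le\sum_kk^{-2}<\infty$, yet by \eqref{eq:pointwise} no positive multiple of it is a $d$-calibrator.

Nor can Theorem~\ref{thm:main} be obtained by calibrating the residue classes separately. Let $d=1$, and let $G_1,G_2$ satisfy the integral condition of \cite{D1}, with $G_1(y)G_2(u/y)\ge v$ for all $y\in[1,u]$. The Cauchy--Schwarz inequality gives
\[
  1\ge\int_1^u\frac{G_1(y)}{y^2}\dd y\int_1^u\frac{G_2(u/y)}{u}\dd y\ge\frac vu\ln^2u.
\]
Such a pair certifies at most $u/\ln^2u$ at level $u$, whereas Corollary~\ref{cor:threshold} gives about $u/\ln u$.

For $d\ge2$ and $F$ of arbitrary shape we have determined the attainable guarantees only to within the factor $3^d$. We do not know the smallest factor that could replace it in Theorem~\ref{thm:main}.

\end{document}
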